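# A SHARP BANDWIDTH THRESHOLD AND THE EXACT ERROR EXPONENT OF DISTORTION RISK MEASURE-BASED POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distortion risk measure-based policy optimization (DPO) maximizes a weighted sum of return quantiles through three coupled recursions, the fastest of which tracks quantile gradients with a kernel. We determine exactly which power-law step-sizes and non-summable bandwidths of exponent below one let it converge with one trajectory per iteration. We assume bounded scores, regular return densities, a continuous light-tailed kernel, and a strictly concave objective with an interior maximizer at which some quantile gradient is nonzero. DPO then converges to the maximizer almost surely if the limiting ratio of the fastest step-size to the bandwidth is below an explicit constant, and with probability zero otherwise. Just below this threshold the gradient tracker is polynomially unbounded, yet the policy converges. Under further smoothness and nondegeneracy conditions, we find the exact almost sure error exponent. For second-order kernels, the squared-error exponent has supremum 4/5. The best earlier guarantee for DPO, which is in mean square, has exponent 4/7.

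## 1 INTRODUCTION

Risk-sensitive reinforcement learning replaces the expected return by a criterion that depends on the whole return distribution. Distortion risk measures (DRMs) are weighted integrals of quantiles and include many such criteria. Their gradients are hard to estimate, because a quantile gradient has an unknown density in its denominator.

The DPO algorithm of Jiang et al. (2024) avoids this division by running a linear recursion driven by a kernel. Its convergence theorem requires batches that grow faster than the inverse bandwidth, although the authors remark that a single sample works in practice with careful tuning. Suppose that the step-sizes for the gradient tracker, the quantile tracker and the policy decay like $k^{-\alpha}$, $k^{-\beta}$ and $k^{-\gamma}$, and the bandwidth like $k^{-\eta}$. Jiang et al. (2025) prove single-sample convergence when $\eta<2\alpha-1$. They also bound the mean squared error by $O(k^{-\min\{2\gamma-2\beta,\,4\eta,\,\alpha-\eta\}})$, whose best exponent is $4/7$.

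In this paper, we find how far these guarantees can be improved for $1/2<\alpha<\beta<\gamma\le1$ and $0<\eta<1$. Consider a regular, strictly concave problem with an interior maximizer $\theta^*$ at which some quantile gradient is nonzero (Assumptions 1–4). Theorem 1 shows that DPO converges to $\theta^*$ when $\eta<\alpha$ and fails when $\eta>\alpha$. When $\eta=\alpha$, let $r$ be the ratio of the fastest step-size to the bandwidth, and let $K$ be the kernel. Then DPO converges if and only if

$$\int_{\mathbb R}\Big(|1-rK(x)|^{(1-\alpha)/(\gamma-\alpha)}-1\Big)dx<0 .$$

Both earlier analyses rely on convergence of the gradient tracker. That approach cannot reach the threshold, since near it the tracker has excursions of order $k^\sigma$ for an explicit $\sigma>0$.

With $\gamma<1$, a kernel of order $\nu$, and further smoothness and nondegeneracy (Assumption 5), Theorem 2 shows that throughout the convergent region

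$$\limsup_{k\to\infty}\frac{\log\|\theta_k-\theta^*\|}{\log k}=-\min\Big\{\nu\eta,\ \frac{\gamma-\eta}{2},\ \gamma-\eta-\sigma\Big\}\quad\text{w.p.1}.$$

The three terms come from kernel bias, kernel variance and tracker excursions. These lower bounds concern DPO itself and are not minimax bounds over all algorithms.

Section 2 reviews earlier work, and Section 3 states the algorithm. Section 4 defines the threshold. Section 5 contains the results and their proofs, Section 6 gives examples, and Section 7 concludes.

## 2 RELATED WORK

### 2.1 Optimization of Quantiles and DRMs

Glynn et al. (2021) derive DRM sensitivity estimators. Hu et al. (2022) introduce the division-free recursion for a quantile gradient, which Jiang et al. (2024, 2025) combine with kernel smoothing. Cao et al. (2025) give convergence conditions and mean squared error bounds for related kernel-based recursions. Cao et al. (2026) use finite differences for black-box problems with piecewise polynomial distortions. These works provide sufficient conditions and upper bounds, whereas we also prove the converses for DPO.

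### 2.2 Kernel and Multi-Timescale Stochastic Approximation

The gradient tracker resembles the recursive regression estimator of Révész (1977). Mokkadem et al. (2009) show that averaging this estimator gives the classical rate $k^{-2/5}$. Konda and Tsitsiklis (2004) and Mokkadem and Pelletier (2006) show that the rates of two timescales decouple. The first two terms of our exponent are what those results suggest, and Lemma 7 uses their idea of eliminating the fast variables. Averaging through a telescoping correction is also classical (Kushner and Yin 1997).

### 2.3 Random Affine Recursions

Kesten (1973) and Goldie (1991) show that a stationary recursion $X'=AX+B$ typically has a power tail whose index solves $\mathbb E|A|^p=1$. Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) apply this to stochastic gradient descent. Our index is the analogue for rare kernel hits. We do not invoke these theorems, because our recursion is nonstationary and feeds back into its own sampling law.

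## 3 PROBLEM FORMULATION & PRELIMINARIES

A policy with parameter $\theta$ in a compact convex set $\Theta\subset\mathbb R^d$ generates a trajectory $\tau$ with likelihood $\Pi(\tau;\theta)$. The return $R(\tau)$ has distribution function $F(\cdot;\theta)$ and density $f(\cdot;\theta)$. For a nondecreasing distortion $w$, put $u_i=\frac{2i-1}{2N}$ and $\omega_i=w(1-\frac{i-1}N)-w(1-\frac iN)$. DPO maximizes the discretized DRM

$$\hat J(\theta)=\sum_{i=1}^N\omega_iQ_i(\theta),\qquad Q_i(\theta)=F^{-1}(u_i;\theta).$$

We discard indices with $\omega_i=0$, since they do not affect the policy. With $g(q,\theta)=-\nabla_\theta F(q;\theta)$, the gradient of $Q_i$ is $d_i(\theta)=g(Q_i(\theta),\theta)/f(Q_i(\theta);\theta)$.

Iteration $k\ge1$ draws one trajectory $\tau_k$ under $\theta_k$. Let $R_k=R(\tau_k)$ and $G_{k,i}=-\mathbf 1\{R_k\le q_{k,i}\}\nabla_\theta\log\Pi(\tau_k;\theta_k)$. From fixed initial values, DPO runs

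$$D_{k+1,i}=D_{k,i}+a_k\Big(G_{k,i}-\frac1{h_k}K\Big(\frac{R_k-q_{k,i}}{h_k}\Big)D_{k,i}\Big),\tag{1}$$

$$q_{k+1,i}=q_{k,i}+b_k\big(u_i-\mathbf 1\{R_k\le q_{k,i}\}\big),\tag{2}$$

$$\theta_{k+1}=\varphi_\Theta(\theta_k+c_kU_k),\qquad U_k=\sum_i\omega_iD_{k,i},\tag{3}$$

where $\varphi_\Theta$ is the Euclidean projection. Throughout,

$$a_k=a_1k^{-\alpha},\quad b_k=b_1k^{-\beta},\quad c_k=c_1k^{-\gamma},\quad h_k=h_1k^{-\eta},$$

with positive prefactors, $1/2<\alpha<\beta<\gamma\le1$ and $0<\eta<1$. The kernel is continuous, with $\int K=1$ and $|K(x)|\le Ce^{-|x|}$. It may take negative values.

**Notation.** The letter $C$ denotes a deterministic constant that may change between occurrences. We write $\mathbb E_k$ for expectation given the history before $\tau_k$, so that $\mathbb E_kG_{k,i}=g(q_{k,i},\theta_k)$. Put $\Delta X_k=X_{k+1}-X_k$ and $\|D_k\|=\max_i\|D_{k,i}\|$. The relation $X_k\preceq Y_k$ means that, along the sample path, $\|X_k\|=O(k^\delta Y_k)$ for every $\delta>0$.

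For a step-size sequence $\mu\in\{a,b,c\}$, a *$\mu$-window* is an interval $[n,m]$ with $\sum_{k=n}^{m-1}\mu_k\le1$. On any window, $m\le Cn$. Define

$$[X]_n^\mu=\max\Big\{\Big\|\sum_{k=n}^{m-1}X_k\Big\|:[n,m]\text{ is a }\mu\text{-window}\Big\}.$$

We use three standard martingale facts (Freedman 1975; Hall and Heyde 1980).

- **Freedman's inequality.** If martingale increments are bounded by $J$, the probability that the sum ever reaches $x$ in absolute value while the accumulated conditional variance is at most $V$ is at most $2\exp(-x^2/(2V+2Jx))$.
- **Central limit theorem.** If the increments of a martingale array tend uniformly to zero and the accumulated conditional variances converge in probability to a constant $V$, then the row sums converge in law to $N(0,V)$.
- **Conditional Borel–Cantelli lemma.** Adapted events occur infinitely often almost surely if their conditional probabilities have an infinite sum.

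## 4 THE TAIL INDEX OF THE GRADIENT TRACKER

With $r_k=a_k/h_k$, recursion (1) becomes

$$D_{k+1,i}=A_{k,i}D_{k,i}+a_kG_{k,i},\qquad A_{k,i}=1-r_kK\Big(\frac{R_k-q_{k,i}}{h_k}\Big).$$

A return lands within a bandwidth of $q_{k,i}$ about once in $1/h_k$ iterations. Unless $r_k\to0$, such a return changes the tracker by a non-negligible factor. For $r,t>0$, define

$$\Lambda_r(t)=\int_{\mathbb R}\big(|1-rK(x)|^t-1\big)dx .$$

By dominated convergence, $\Lambda$ is continuous and $\Lambda_r(t)/r\to-t$ as $r\to0$. The ratio $\Lambda_r(t)/t$ is strictly increasing in $t$, because $(y^t-1)/t$ is so for each nonnegative $y\ne1$. Define the tail index and the growth exponent by

$$p=\begin{cases}\infty,&\eta<\alpha,\\ \inf\{t>0:\Lambda_r(t)\ge0\},&\eta=\alpha,\ r=a_1/h_1,\\ 0,&\eta>\alpha,\end{cases}\qquad\qquad\sigma=\frac{1-\eta}{p}\in[0,\infty],$$

where $\inf\emptyset=\infty$.

Put $p^*=(1-\alpha)/(\gamma-\alpha)\ge1$. The function $r\mapsto\Lambda_r(p^*)$ is convex and starts from zero with negative slope. It is eventually positive, since $\Lambda_r(p^*)/(p^*r)\ge\Lambda_r(1)/r\to\int|K|$ as $r\to\infty$. It therefore has a unique positive root $r^*$. When $\eta=\alpha$, the inequality $p>p^*$ is equivalent to $\Lambda_r(p^*)<0$. Hence in all three cases

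$$\lim_{k\to\infty}a_k/h_k<r^*\quad\Longleftrightarrow\quad\sigma<\gamma-\eta.\tag{4}$$

We call a tuning *subcritical* if the equivalent conditions in (4) hold. A subcritical tuning has $\eta\le\alpha$, $p>1$ and $\sigma<\gamma-\alpha$.

## 5 CONVERGENCE ANALYSIS

**Assumption 1** The likelihood $\Pi(\tau;\theta)$ is continuously differentiable in $\theta$, and $\|\nabla_\theta\log\Pi(\tau;\theta)\|\le C$.

**Assumption 2** The density $f(\cdot;\theta)$ is bounded and Lipschitz, uniformly in $\theta$, and $f(Q_i(\theta);\theta)>0$ for all $i$ and $\theta$.

**Assumption 3** The function $\hat J$ is strictly concave on $\Theta$, with maximizer $\theta^*$.

Write $Q_i^*=Q_i(\theta^*)$, $d_i^*=d_i(\theta^*)$, $f_i^*=f(Q_i^*;\theta^*)$ and $x_k=\theta_k-\theta^*$.

**Assumption 4** The maximizer $\theta^*$ is interior, and $d_j^*\neq0$ for some $j$.

**Assumption 5** (a) $\gamma<1$. (b) The first positive integer $\nu$ with $\int x^\nu K(x)dx\ne0$ is at least 2. (c) $F$ is jointly $C^{\nu+1}$ near each $(Q_i^*,\theta^*)$, and $\nabla^2\hat J(\theta^*)$ is negative definite. (d) The bias vector

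$$v=\frac{\int x^\nu K(x)dx}{\nu!}\sum_i\omega_i\frac{\partial_q^\nu f(Q_i^*;\theta^*)}{f_i^*}\,d_i^*$$

is nonzero.

Assumptions 1–3 correspond to those of Jiang et al. (2024), except that the density condition concerns the model instead of the iterates. Assumption 4 says that the optimum trades one quantile against another, so it requires at least two positive weights. Assumption 5 is used only for the exponent.

By Assumption 1, $f(q;\theta')\le e^{C\|\theta-\theta'\|}f(q;\theta)$. Thus $f$ is also Lipschitz in $\theta$, and the set where it is positive does not depend on $\theta$. The function $g$ is bounded, continuous and Lipschitz in $q$, and each $Q_i$ is $C^1$. By compactness, $f\ge1/C$ on $I_i\times\Theta$ for some interval $I_i$ containing $Q_i(\Theta)$ in its interior.

For $\eta\le\alpha$ and fixed $t>0$, substituting $R_k=q_{k,i}+h_kx$ gives

$$\begin{gathered}\mathbb E_k|A_{k,i}|^t=1+h_kf(q_{k,i};\theta_k)\Lambda_{r_k}(t)+O(a_kh_k),\\ \mathbb E_k|A_{k,i}-1|\le Ca_k,\qquad\mathbb E_k|A_{k,i}-1|^2\le Ca_kr_k.\end{gathered}\tag{5}$$

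### 5.1 Preparatory Lemmas

**Lemma 1** Let $X_k$ be martingale differences with $\|X_k\|\le J_k$, where $J_k$ is determined before $\tau_k$ is drawn. If $J_k\preceq k^{-s}$ and $[\mathbb E_k\|X_k\|^2]_n^\mu\preceq n^{-2s}$ w.p.1, then $[X]_n^\mu\preceq n^{-s}$ w.p.1.

*Proof.* On the longest window starting at $n$, apply Freedman's inequality to each coordinate of $X_k\mathbf 1\{J_k\le n^{-s+\delta}\}$, with $V=n^{-2s+2\delta}$ and $x=n^{-s+2\delta}$. The resulting probabilities are summable in $n$. Almost surely, for large $n$, the truncation is inactive and the variance bound holds. ∎

**Lemma 2** Suppose $k\mu_k\to\infty$ and $z_{k+1}=(I-\mu_kS_k)z_k+X_k$, where the $S_k$ are symmetric with eigenvalues eventually in $[1/C,C]$. If $[X]_n^\mu\to0$, then $z_k\to0$. If $[X]_n^\mu\preceq n^{-s}$ with $s>0$, then $z_k\preceq k^{-s}$.

*Proof.* On a window $[n,m]$, let $Y_k=\sum_{l=n}^{k-1}X_l$. Then $z_k-Y_k$ satisfies the same recursion with input $-\mu_kS_kY_k$. Hence

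$$\|z_m\|\le\exp\Big(-\frac1C\sum_{k=n}^{m-1}\mu_k\Big)\|z_n\|+C[X]_n^\mu .$$

Consecutive maximal windows contract by a fixed factor, and the ratio of their endpoints tends to one. Iterating proves both claims. ∎

Put $\chi_{k,i}=F(q_{k,i};\theta_k)-\mathbf 1\{R_k\le q_{k,i}\}$, a bounded martingale difference.

**Lemma 3** Under Assumptions 1–2 and for every tuning, w.p.1,

$$\liminf_k Q_i(\theta_k)\le\liminf_kq_{k,i}\le\limsup_kq_{k,i}\le\limsup_kQ_i(\theta_k).$$

In particular, $q_{k,i}\in I_i$ eventually.

*Proof.* The series $\sum_kb_k\chi_{k,i}$ converges w.p.1. Fix $x>\limsup_kQ_i(\theta_k)$. For some $\delta>0$ and all large $k$, the inequality $q_{k,i}\ge x$ implies $\Delta q_{k,i}\le-\delta b_k+b_k\chi_{k,i}$. Every stay above $x$ therefore ends. A stay beginning at a large time $n$ exceeds $x$ by at most $b_{n-1}+\sup_m|\sum_{k=n}^mb_k\chi_{k,i}|$, which tends to zero. The lower bound is symmetric. ∎

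### 5.2 Averaging Below the Threshold

Put $\varepsilon_k=c_k/a_k$ and $\kappa_t=\gamma-\alpha-t\sigma$. The next lemma replaces boundedness of the tracker by boundedness of its time averages.

**Lemma 4** Under Assumptions 1–2 and a subcritical tuning, $D_k\preceq k^\sigma$ w.p.1. If $1\le t\le2$ and $\kappa_t>0$, then w.p.1, uniformly over $c$-windows,

$$\sum_{k=n}^{m-1}c_k\|D_k\|^t\le C\sum_{k=n}^{m-1}c_k+O(n^{-\kappa_t/3}).\tag{6}$$

*Proof.* Fix $i$ and $1\le t<p$, and let $V_k=\|D_{k,i}\|^t$. Since $A_{k,i}$ is bounded, $V_{k+1}\le|A_{k,i}|^tV_k+Ca_k(1+\|D_{k,i}\|^{t-1})$. By (5) and Young's inequality, for large $k$ and on $\{q_{k,i}\in I_i\}$,

$$\mathbb E_kV_{k+1}\le(1-a_k/C)V_k+Ca_k.\tag{7}$$

If $s>(1-\alpha)/t$, then $\sum_ka_kk^{-st}<\infty$. Start $k^{-st}V_k$ at a large time and stop it when $q_{k,i}\notin I_i$. After adding the tail of this summable series, times a constant, it is a nonnegative supermartingale and hence converges. By Lemma 3, the stopping almost surely never occurs for some starting time. Thus $D_{k,i}=O(k^s)$. Letting $t\uparrow p$ proves the first claim.

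Now let $1\le t\le2$ and $\kappa_t>0$, which implies $t<p$. Put $\zeta_k=\varepsilon_k(V_{k+1}-\mathbb E_kV_{k+1})$. Multiply (7) by $\varepsilon_k$ and sum. Since $\varepsilon_k$ decreases, for large $n$ we obtain

$$\sum_{k=n}^{m-1}c_kV_k\le C\Big(\sum_{k=n}^{m-1}c_k+\varepsilon_nV_n+[\zeta]_n^c\Big),\qquad\varepsilon_nV_n\preceq n^{-\kappa_t}.\tag{8}$$

We have $|\Delta V_k|\le C(1+V_k)(|A_{k,i}-1|+a_k)$. With $J_k=C\varepsilon_k(1+V_k)\preceq k^{-\kappa_t}$, this and (5) give $|\zeta_k|\le J_k$ and $\mathbb E_k\zeta_k^2\le J_kc_k(1+V_k)$.

Suppose $[c(1+V)]_n^c\preceq n^s$ for some $s\ge0$, as holds for $s=t\sigma$. Lemma 1 gives $[\zeta]_n^c\preceq n^{(s-\kappa_t)/2}$. By (8), we may then replace $s$ by $\max\{0,(s-\kappa_t)/2\}$. Finitely many repetitions reach $s=0$. Then $[\zeta]_n^c\preceq n^{-\kappa_t/2}$, and (8) gives (6). ∎

With $\delta_0=\min\{\gamma-\beta,\kappa_1/3\}$, Lemma 4 implies

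$$\begin{gathered}[c(1+\|D\|)]_n^c=O(1),\qquad[c(1+\|D\|)]_n^b=O(n^{-\delta_0}),\\ [c(1+\|D\|^2)]_n^c\preceq n^{\max\{0,-\kappa_2\}}.\end{gathered}\tag{9}$$

For the last bound when $\kappa_2\le0$, use $\|D_k\|^{2-t}\preceq k^{(2-t)\sigma}$ and let $t\uparrow(\gamma-\alpha)/\sigma$.

We next compare the tracker with the true gradient. Suppressing $i$, let

$$y_k=q_k-Q(\theta_k),\qquad f_k^\circ=f(Q(\theta_k);\theta_k),\qquad\bar f_k=\int K(x)f(q_k+h_kx;\theta_k)dx.$$

With $M_k=D_{k+1}-\mathbb E_kD_{k+1}$, recursion (1) reads $\Delta D_k=a_k(g(q_k,\theta_k)-\bar f_kD_k)+M_k$. Multiplying by $\varepsilon_k/f_k^\circ$ and rearranging gives the identity

$$c_kD_{k,i}=c_kd_i(\theta_k)+c_k\psi_{k,i}+\xi_{k,i}-P_{k,i},\tag{10}$$

where

$$\psi_k=\frac{g(q_k,\theta_k)-g(Q(\theta_k),\theta_k)-(\bar f_k-f_k^\circ)D_k}{f_k^\circ},\qquad\xi_k=\frac{\varepsilon_kM_k}{f_k^\circ},\qquad P_k=\frac{\varepsilon_k\Delta D_k}{f_k^\circ}.$$

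**Lemma 5** Under Assumptions 1–2 and a subcritical tuning, put $\rho_0=\min\{(\gamma-\eta)/2,\ \gamma-\eta-\sigma\}$. The following hold w.p.1 for each $i$.

(a) $\|\xi_k\|\le C(c_k/h_k)(1+\|D_k\|)\preceq k^{-(\gamma-\eta-\sigma)}$, and $[\xi]_n^c\preceq n^{-\rho_0}$.

(b) For any fixed vector $z$, $[P]_n^c=O(\varepsilon_n)\max_k\|D_{k,i}-z\|$, where $k$ ranges over the longest $c$-window from $n$. In particular, $[P]_n^c\preceq n^{-\kappa_1}$.

(c) If $[\Delta\theta]_n^b\preceq n^{-s}$ with $s>0$, then $y_k\preceq k^{-\min\{s,\beta/2\}}$.

(d) $\|\psi_k\|\le C(|y_k|+h_k)(1+\|D_k\|)$.

Consequently, $[c_k(D_{k,i}-d_i(\theta_k))]_n^c\preceq n^{-\delta}$ for some deterministic $\delta>0$.

*Proof.* (a) We have $\|M_k\|\le Cr_k(1+\|D_k\|)$ and, by (5), $\mathbb E_k\|M_k\|^2\le Ca_kr_k(1+\|D_k\|^2)$. Since $\varepsilon_kr_k=c_k/h_k$, the first claim follows. By (9), the conditional variances of $\xi_k$ have window sums $\preceq n^{-2\rho_0}$. Apply Lemma 1.

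(b) By (9), the total variation of $\theta_k$ on a $c$-window is $O(1)$, so that of $\varepsilon_k/f_k^\circ$ is $O(\varepsilon_n)$. Sum by parts.

(c) Let $\tilde f_k$ be the average of $f(\cdot;\theta_k)$ between $Q(\theta_k)$ and $q_k$. Then

$$\Delta q_k=-b_k\tilde f_ky_k+b_k\chi_k.\tag{11}$$

By Lemma 3, $\tilde f_k\in[1/C,C]$ eventually. Lemma 1 gives $[b\chi]_n^b\preceq n^{-\beta/2}$, and $[\Delta Q(\theta_k)]_n^b\le C[\Delta\theta]_n^b$. Apply Lemma 2 to $y_k$.

(d) This follows from the Lipschitz continuity of $f$ and $g$ in $q$.

Finally, (9) shows that (c) applies with $s=\delta_0$. By (a), (b), (d) and (9), each of the last three terms in (10) has polynomially small window sums. ∎

### 5.3 Excursions and the Threshold

**Lemma 6** Let Assumptions 1–4 hold, and let $s$ be finite with $0<s\le\sigma$. Almost surely on the event $\{\theta_k\to\theta^*\}$,

$$\limsup_kk^{-s}\|D_k\|>0,\qquad\limsup_kk^{\gamma-\eta-s}\|x_k\|>0 .$$

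*Proof.* **Localization.** Put $\mathbf e=d_j^*/\|d_j^*\|$. Choose a neighborhood of $(\theta^*,(Q_i^*)_i)$ on which $\theta$ is interior, the $q_i$ are uniformly separated, $f\ge1/C$ near each $q_i$, and $\langle\mathbf e,g(q_j,\theta)\rangle\ge1/C$.

Fix $n_0$. At the first time after $n_0$ when $(\theta_k,q_k)$ is outside this neighborhood, freeze it at $(\theta^*,(Q_i^*)_i)$ and continue running (1). By Lemma 3, almost every convergent path is unaffected for some $n_0$. On such a path, $\Delta\theta_k=c_kU_k$ for large $k$.

We prove the following claim for the modified process. For large $n$, with conditional probability at least $1/C$ given the history at time $n$, the interval $[n,2n]$ contains a time with $\|D_k\|\ge n^s/C$ and a subinterval on which $\|\sum c_kU_k\|\ge n^{s-\gamma+\eta}/C$. The lemma then follows from the conditional Borel–Cantelli lemma along powers of two.

**Quiet stretches.** Since $\sigma>0$, we have $\eta\ge\alpha$. Write $a=a_n$, $h=h_n$, $r=r_n$ and $\ell=\log(e+r)$. Call $\sum_i\min\{1,|A_{k,i}-1|\}$ the *load* of step $k$. By the tail bound on $K$, its conditional mean is at most $C_0h\ell$ on $[n,2n]$.

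For $0<\lambda<1$, let $L(\lambda)=\lfloor\lambda/(2C_0h\ell)\rfloor$. By Markov's inequality, the next $L(\lambda)$ steps have total load at most $\lambda$ with conditional probability at least $1/2$. Call such a stretch *$\lambda$-quiet*. On any stretch $[k,m]$ of length at most $L(\lambda)$ and load at most $\lambda$, recursion (1) gives

$$D_{m,i}-D_{k,i}=\sum_{l=k}^{m-1}a_lG_{l,i}+O\Big(\lambda\|D_{k,i}\|+\frac{\lambda^2r}{\ell}\Big),\qquad\sum_{l=k}^{m-1}a_l\|G_{l,i}\|\le\frac{C\lambda r}\ell,\tag{12}$$

with constants independent of $\lambda$.

There are an interval $\mathcal G$ and $\delta\in(0,1)$ such that $|1-r_kK|\ge1+\delta$ on $\mathcal G$. For $\eta=\alpha$, this follows from $p<\infty$. For $\eta>\alpha$, we can also arrange $|1-r_kK|\ge r/C$ there. Call step $k$ an *$i$-hit* if $(R_k-q_{k,i})/h_k\in\mathcal G$. It has conditional probability at least $h/C$. By separation, at an $i$-hit the other multipliers differ from one by at most $Cre^{-1/(Ch)}$. We use three kinds of events.

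*Seed.* Fix a small $\lambda_1$. By Freedman's inequality, over $L(\lambda_1)$ steps we have $\langle\mathbf e,\sum a_lG_{l,j}\rangle\ge\lambda_1r/(C\ell)$ with conditional probability tending to one. Together with (12), this gives a constant $C_1$ with the following property. If $\|D_{k,j}\|<r/(C_1\ell)$, then with conditional probability at least $1/4$ the norm is at least $r/(C_1\ell)$ after these steps.

*Boost.* Fix $\lambda_2$ sufficiently small relative to $\delta/C_1$ and the weights. An $i$-boost is an $i$-hit within $L(\lambda_2)$ steps, preceded by total load at most $\lambda_2$. A hit has load at least $\delta>\lambda_2$, so different hit times give disjoint events. A boost therefore has conditional probability at least $L(\lambda_2)h/(2C)\ge1/(C\ell)$. If $\|D_{k,j}\|\ge r/(C_1\ell)$, then by (12) a $j$-boost multiplies this norm by at least $1+\delta/2$. When $\eta>\alpha$, it multiplies it by at least $r/C$.

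*Kick.* Suppose $\bar x=\|D_k\|\ge r$, attained at index $i$. A kick consists of a $\lambda_2$-quiet stretch, an $i$-boost and another $\lambda_2$-quiet stretch. It has conditional probability at least $1/(C\ell)$. At the hit, $U$ jumps by a vector of some length $B\ge\bar x/C$, and all trackers have norm at most $CB$ throughout. By (12), $U$ varies by $O(\lambda_2B)$ before the hit and by $O(\lambda_2B)$ after it. On one of the two quiet stretches, $U$ is therefore within $O(\lambda_2B)$ of a vector of length at least $B/3$. On that stretch,

$$\Big\|\sum c_lU_l\Big\|\ge\frac{\bar x\,n^{-(\gamma-\eta)}}{C\ell}.\tag{13}$$

**The case $\eta>\alpha$.** We may assume $s\ge1$. Since $r$ grows polynomially, a seed and a bounded number of $j$-boosts reach level $n^s$. Follow them by a kick. This attempt takes at most $C/h$ steps and succeeds with conditional probability at least $\ell^{-C}$. The interval $[n,2n]$ has room for $n^{1-\eta}/C$ attempts, and $\ell=O(\log n)$. One more boost in each attempt absorbs the factor $\ell$ in (13). This proves the claim.

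**The case $\eta=\alpha$.** Now $r$ and $\ell$ are constants. Put $t=(1-\alpha)/s\ge p$, so that $\Lambda_r(t)\ge0$. If $x=\|D_{k,j}\|\ge1$, then $\|D_{k+1,j}\|/x=|A_{k,j}|+O(a/x)$. The event $|A_{k,j}|<1/2$ has conditional probability $O(a)$. Treating it separately and using (5), we obtain, for each fixed $z>0$,

$$\mathbb E_k\|D_{k+1,j}\|^z=x^z\Big(1+h_kf(q_{k,j};\theta_k)\Lambda_r(z)+O\big(ah+ax^{-\min\{z,1\}}\big)\Big).$$

If $\Lambda_r(t)>0$, let $W(x)=x^t$. If $\Lambda_r(t)=0$, let $W(x)=x^t-x^{t'}$, where $0<t-t'<\min\{t,1,\alpha/s\}$. In the second case $\Lambda_r(t')<0$, and the resulting positive term of order $ax^{t'}$ dominates the errors. In both cases there is a constant $m_0>1$ such that, for large $n$,

$$\mathbb E_kW(\|D_{k+1,j}\|)\ge W(x)+a/C\qquad\text{whenever }m_0\le x\le n^s.\tag{14}$$

Let $H=n^s/C_2$ with $C_2\ge1$. Let $\varsigma$ be the first time from $n$ on with $\|D_{k,j}\|\ge H$, capped at $\lfloor3n/2\rfloor$. Divide $[n,\varsigma]$ into alternating low and high phases, starting with a possibly empty low phase. A low phase ends when the norm is at least $2m_0$, and a high phase ends when it is below $m_0$.

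Let $N_h$ count the completed high phases and $T_h$ the steps spent in high phases. The increments of $W$ over those steps sum to at most

$$CH^t-N_h\big(W(2m_0)-W(m_0)\big).$$

By (14), their expected sum is at least $a\,\mathbb E_nT_h/C$. Hence $\mathbb E_nN_h+a\,\mathbb E_nT_h\le CH^t$.

A seed and a bounded number of boosts end a low phase, so each low phase has conditional mean length at most $C/a$. There are at most $N_h+1$ low phases. It follows that

$$\mathbb E_n(\varsigma-n)\le CH^t/a\le Cn/C_2^t,$$

with $C$ independent of $C_2$. For large $C_2$, level $H$ is reached before time $3n/2$ with conditional probability at least $1/2$. A kick then completes the claim. ∎

We can now state the threshold.

**Theorem 1** Let Assumptions 1–3 hold.

(a) If $\lim_ka_k/h_k<r^*$, then $\theta_k\to\theta^*$ and $q_{k,i}\to Q_i^*$ w.p.1. If $\eta<\alpha$, then also $D_{k,i}\to d_i^*$ w.p.1.

(b) If Assumption 4 holds and $\lim_ka_k/h_k\ge r^*$, then $\mathbb P(\theta_k\to\theta^*)=0$.

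(c) If Assumption 4 holds and $0<\sigma<\gamma-\eta$, then w.p.1 the policy converges while $\limsup_k\log\|D_k\|/\log k=\sigma$.

*Proof.* (a) Put $X_k=c_k(U_k-\nabla\hat J(\theta_k))$. Lemma 5 gives $[X]_n^c\to0$. Fix $\lambda\in(0,1)$, and divide the large times into blocks $[n,m]$ with $\lambda/2\le\sum c_k\le\lambda$. By (6), both $\sum c_k\|U_k\|$ and $\sum\|X_k\|$ are at most $C\lambda+o(1)$ on a block. Replacing $x_k$ by $x_n$ therefore gives $\sum\langle x_k,X_k\rangle\le C\lambda^2+o(1)$. Nonexpansiveness of the projection and concavity yield

$$\|x_m\|^2\le\|x_n\|^2-2\sum_{k=n}^{m-1}c_k\big(\hat J(\theta^*)-\hat J(\theta_k)\big)+C\lambda^2+o(1).$$

Fix $\delta>0$. For small enough $\lambda$, the iterate eventually moves less than $\delta/2$ within each block. Moreover, each late block starting with $\|x_n\|\ge\delta$ reduces the squared distance by a fixed amount. Hence $\|x_k\|\le2\delta$ eventually, and $\theta_k\to\theta^*$. Lemma 3 gives convergence of the quantile trackers.

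If $\eta<\alpha$, put $Z_k=D_{k,i}-d_i^*$. Then

$$Z_{k+1}=(1-a_k\bar f_k)Z_k+a_k\big(g(q_k,\theta_k)-\bar f_kd_i^*\big)+M_k.\tag{15}$$

The middle term is $o(a_k)$. Since $\sigma=0$, Lemma 1 gives $[M]_n^a\preceq\sqrt{r_n}$. Lemma 2 then gives $Z_k\to0$.

(b) By (4), $\sigma\ge\gamma-\eta$, and $\sigma>0$. Apply Lemma 6 with a finite $s\in(0,\sigma]$ such that $s\ge\gamma-\eta$. Almost every convergent path would have $\limsup_k\|x_k\|>0$, so convergence has probability zero.

(c) Combine (a) with Lemmas 4 and 6. ∎

### 5.4 The Error Exponent

For a subcritical tuning, put $\rho=\min\{\nu\eta,\rho_0\}$ and $\bar\xi_k=\sum_i\omega_i\xi_{k,i}$. Under Assumptions 1–5, the projection is eventually inactive. Also $\nabla\hat J(\theta_k)=-S_kx_k$, where $S_k$ is symmetric and tends to $-\nabla^2\hat J(\theta^*)$. Lemmas 2 and 5 therefore give a first rate: $x_k\preceq k^{-\delta}$ w.p.1 for some $\delta>0$.

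**Lemma 7** Under Assumptions 1–5 and a subcritical tuning, w.p.1 for large $k$,

$$\Delta x_k=-c_kS_kx_k-c_kh_k^\nu v_k+\bar\xi_k+E_k,\qquad v_k\to v.\tag{16}$$

There is a constant $\delta_1>0$ such that, for each $s>0$, the following hold almost surely on $\{x_k\preceq k^{-s}\}$.

(a) If $s\le\rho$, then $[E]_n^c\preceq n^{-\min\{\rho,\,2s,\,s+\delta_1\}}$.

(b) If $s>\rho$ and $\rho<\gamma-\eta-\sigma$, then $[E]_n^c\preceq n^{-s'}$ for some $s'>\rho$.

*Proof.* Sum (10) with weights $\omega_i$. Once $v_k$ is chosen, (16) defines $E_k$. On the stated event, Lemma 5(c) gives $y_k\preceq k^{-s}+\sqrt{b_k}$.

Suppose first that $\eta=\alpha$, and take $v_k=v$. Here $\rho=\min\{(\gamma-\alpha)/2,\kappa_1\}<1/4$, so $h_k$ and $\sqrt{b_k}$ decay polynomially faster than $k^{-\rho}$. Lemma 5 and (9) give $[E]_n^c\preceq n^{-\min\{s,\beta/2,\kappa_1\}}$, which proves (b).

For (a), sum (10) over a $b$-window and use the second bound in (9). This gives $[\Delta\theta]_n^b\preceq n^{-s-\delta_0}+n^{-\rho}$. Lemma 5(c) improves the tracking bound to $y_k\preceq k^{-\min\{s+\delta_0,\rho\}}$. The same bound follows for $[E]_n^c$.

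Now suppose that $\eta<\alpha$. Define $v_k$ by

$$h_k^\nu v_k=\sum_i\omega_i\frac{\bar f_{k,i}-f(q_{k,i};\theta_k)}{f_{k,i}^\circ}D_{k,i}.$$

Taylor's theorem, the tail bound on $K$ and Theorem 1(a) give $v_k\to v$. Fix $i$ and suppress it. Since $b_k=O(r_k)$, applying Lemma 2 to (15) gives

$$Z_k\preceq k^{-s}+h_k^\nu+\sqrt{r_k}.$$

Put $e_k=|y_k|(|y_k|+\|x_k\|+\|Z_k\|)$. After its contribution to $-h_k^\nu v_k$ is removed, $\psi_k$ equals $\Xi y_k+O(e_k)$ for a constant vector $\Xi$. Since $\tilde f_k=f^*+O(|y_k|+\|x_k\|)$, equation (11) gives

$$f^*c_ky_k=c_k\chi_k-\frac{c_k}{b_k}\Delta q_k+O(c_ke_k).$$

Lemma 1 bounds the first term by $[c\chi]_n^c\preceq\sqrt{c_n}$. For the second term, sum by parts and use $q_k-Q^*\preceq k^{-s}+\sqrt{b_k}$. Apply Lemma 5(b) with $z=d^*$. Altogether,

$$[E]_n^c\preceq\big(n^{-s}+\sqrt{b_n}+\varepsilon_n\big)\big(n^{-s}+h_n^\nu+\sqrt{r_n}\big)+\sqrt{c_n}+\frac{c_n}{b_n}\big(n^{-s}+\sqrt{b_n}\big).$$

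The terms $\sqrt{b_nr_n}$, $\varepsilon_n\sqrt{r_n}$, $\sqrt{c_n}$ and $c_n/\sqrt{b_n}$ are all polynomially smaller than $\sqrt{c_n/h_n}=O(n^{-\rho})$. For the first, this uses $\alpha+\beta>\gamma$. Apart from $n^{-2s}$, every other term is $n^{-s}$ or $h_n^\nu$ times a fixed negative power of $n$. Hence $[E]_n^c\preceq n^{-2s}+n^{-\min\{s,\rho\}-\delta_1}$, which proves both claims. ∎

**Theorem 2** Under Assumptions 1–5, for every tuning of Section 3, w.p.1,

$$\limsup_{k\to\infty}\frac{\log\|\theta_k-\theta^*\|}{\log k}=-\max\Big\{0,\ \min\Big\{\nu\eta,\ \frac{\gamma-\eta}2,\ \gamma-\eta-\sigma\Big\}\Big\}.$$

*Proof.* If the tuning is not subcritical, the limit superior is zero by Theorem 1(b) and compactness of $\Theta$. Assume from now on that it is subcritical.

*Upper bound on the error.* Suppose $x_k\preceq k^{-s}$ with $0<s\le\rho$. By Lemmas 2, 5(a) and 7(a), we may replace $s$ by $\min\{\rho,2s,s+\delta_1\}$. Starting from the first rate, finitely many repetitions give $x_k\preceq k^{-\rho}$.

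*Lower bound on the error.* If $\rho=\gamma-\eta-\sigma$, then $\sigma>0$, and Lemma 6 with $s=\sigma$ gives the result. Otherwise, fix $s>\rho$ and let $\mathcal B=\{x_k\preceq k^{-s}\}$. It suffices to show that $\mathbb P(\mathcal B)=0$. By (16) and Lemma 7(b), almost surely on $\mathcal B$,

$$[\bar\xi_k-c_kh_k^\nu v_k]_n^c=o(n^{-\rho}).\tag{17}$$

If $\nu\eta<(\gamma-\eta)/2$, then $\rho=\nu\eta<\rho_0$. Lemma 5(a) gives $[\bar\xi]_n^c=o(n^{-\rho})$, so (17) contradicts $v\ne0$.

It remains to treat $\rho=(\gamma-\eta)/2\le\nu\eta$. The quantile trackers converge to distinct points. The conditional covariance matrix of the values $K((R_k-q_{k,i})/h_k)$, divided by $h_k$, therefore tends to the diagonal matrix with entries $f_i^*\int K^2$. The terms $a_kG_{k,i}$ have variance $O(a_k^2)=o(r_k^2h_k)$. With $\mathbf e=d_j^*/\|d_j^*\|$, it follows that

$$\mathbb E_k\langle\mathbf e,\bar\xi_k\rangle^2\ge\frac{c_k^2}{h_k}\Big(\frac{\langle\mathbf e,D_{k,j}\rangle^2}{C}-o(1)\Big).$$

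Fix $\lambda\in(0,1)$, and take the longest block from $n$ with $\sum c_k\le\lambda$. On it, Lemma 5 gives $\sum c_kD_{k,j}\to\lambda d_j^*$. By the Cauchy–Schwarz inequality, the martingale $n^\rho\sum\langle\mathbf e,\bar\xi_k\rangle$ accumulates conditional variance at least $\lambda/C_3$ on the block for all large $n$. Here $C_3$ does not depend on $\lambda$.

Stop the martingale when its variance first reaches this value, or at the end of the block. By Lemma 5(a) and $\rho<\gamma-\eta-\sigma$, its increments have predictable bounds that decay polynomially. Truncating as in Lemma 1 and applying the central limit theorem, the stopped sum converges in law to $N(0,\lambda/C_3)$. On $\mathcal B$, (17) bounds it by $C\lambda+o(1)$. Hence

$$\mathbb P(\mathcal B)\le\mathbb P\big(|N(0,\lambda/C_3)|\le2C\lambda\big)=O(\sqrt\lambda).$$

Letting $\lambda\downarrow0$ completes the proof. ∎

## 6 EXAMPLES

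### 6.1 A Two-Action Lottery

The assumptions on the model can be met whenever at least two weights are positive. Consider one decision between lotteries with densities $f_0\pm\Psi'$, selected with probabilities $(1\pm\theta)/2$. Here $f_0$ is a smooth positive density with bounded derivative, and $\Psi$ is smooth with compact support. Then $F(x;\theta)=F_0(x)+\theta\Psi(x)$. Implicit differentiation at $\theta=0$ gives

$$Q_i'=-\frac{\Psi}{f_0},\qquad Q_i''=-\frac{2\Psi'Q_i'+f_0'(Q_i')^2}{f_0},$$

with the functions evaluated at $Q_i(0)$.

Choose $f_0$ so that $f_0^{(\nu)}/f_0$ differs at two of these quantiles. We can then prescribe the values of $\Psi$ at the quantiles so that $\sum_i\omega_iQ_i'=0$ and $v\ne0$. Prescribe its slopes so that $Q_i''<0$ whenever $Q_i'\ne0$. Multiplying $\Psi$ by a small positive constant preserves these properties and makes both densities positive. On a small interval $\Theta$ around zero, all the assumptions on the model hold with $\theta^*=0$.

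### 6.2 The Gaussian Kernel

Let $K$ be the standard normal density, the example given by Jiang et al. (2024). For $\eta=\alpha$, three values of the tail index are explicit.

| Tail index | Condition | Ratio $r=a_k/h_k$ |
|---|---|---|
| $p=\infty$ | $rK(0)\le2$ | $r\le2\sqrt{2\pi}\approx5.01$ |
| $p=2$ | $r\int K^2=2$ | $r=4\sqrt\pi\approx7.09$ |
| $p=1$ | $\int\min\{K,1/r\}=1/2$ | $r=\sqrt{2\pi}\,e^{m/2}\approx8.18$ |

Here $m$ is the median of the chi-squared law with three degrees of freedom. The last row uses $\Lambda_r(1)=r-2\int\min\{rK,1\}$. Thus $5.01<r^*<8.19$ for all admissible exponents.

For example, take $(\alpha,\beta,\gamma)=(0.6,0.7,0.8)$, so that $p^*=2$. The earlier sufficient condition is $\eta<0.2$. Under Assumptions 1–4, DPO converges for every $\eta<0.6$ and fails for $0.6<\eta<1$. At $\eta=0.6$, it converges exactly when $r<4\sqrt\pi$. For $2\sqrt{2\pi}<r<4\sqrt\pi$, it converges with a polynomially unbounded gradient tracker.

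Under Assumptions 1–5, Theorem 2 gives the squared-error exponent $\min\{4\eta,\gamma-\eta\}$ whenever $\eta<\alpha$. For fixed $\gamma$, the best exponent over all bandwidths is $4\gamma/5$, attained at $\eta=\gamma/5$. The unmodified algorithm therefore comes arbitrarily close to $4/5$, and no tuning covered by the theorem reaches it.

## 7 CONCLUSION

For power-law tunings and regular, strictly concave problems whose interior optimum trades off several quantiles, we have determined exactly when single-sample DPO converges. The threshold depends only on the kernel and two step-size exponents. Convergence of the policy requires neither convergence nor boundedness of the gradient tracker. With further smoothness and nondegeneracy, we have also found the exact almost sure error exponent.

Our rates are pathwise, and we do not prove matching mean-square bounds. The converse excludes a single quantile, whose gradient vanishes at an interior optimum. The thresholds for that case and for the sample-reusing variant DPPO remain open.

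## REFERENCES

Cao, H., J.-Q. Hu, and J. Hu. 2025. "A Kernel-Based Stochastic Approximation Framework for Contextual Optimization". *arXiv preprint arXiv:2510.24033*.

Cao, H., J.-Q. Hu, and J. Hu. 2026. "Estimation, Sensitivity Analysis, and Optimization of Distortion Risk Measures via Simulation". *arXiv preprint arXiv:2610.13751*.

Freedman, D. A. 1975. "On Tail Probabilities for Martingales". *Annals of Probability* 3(1):100–118.

Glynn, P. W., Y. Peng, M. C. Fu, and J.-Q. Hu. 2021. "Computing Sensitivities for Distortion Risk Measures". *INFORMS Journal on Computing* 33(4):1520–1532.

Goldie, C. M. 1991. "Implicit Renewal Theory and Tails of Solutions of Random Equations". *Annals of Applied Probability* 1(1):126–166.

Gürbüzbalaban, M., U. Şimşekli, and L. Zhu. 2021. "The Heavy-Tail Phenomenon in SGD". In *Proceedings of the 38th International Conference on Machine Learning*.

Hall, P. and C. C. Heyde. 1980. *Martingale Limit Theory and Its Application*. Academic Press.

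Hodgkinson, L. and M. W. Mahoney. 2021. "Multiplicative Noise and Heavy Tails in Stochastic Optimization". In *Proceedings of the 38th International Conference on Machine Learning*.

Hu, J., Y. Peng, G. Zhang, and Q. Zhang. 2022. "A Stochastic Approximation Method for Simulation-Based Quantile Optimization". *INFORMS Journal on Computing* 34(6):2889–2907.

Jiang, J., B. Heidergott, J. Hu, and Y. Peng. 2024. "Distortion Risk Measure-Based Deep Reinforcement Learning". In *Proceedings of the 2024 Winter Simulation Conference*.

Jiang, J., B. Heidergott, J. Hu, and Y. Peng. 2025. "Stochastic Approximation Methods for Distortion Risk Measure Optimization". *arXiv preprint arXiv:2510.04563*.

Kesten, H. 1973. "Random Difference Equations and Renewal Theory for Products of Random Matrices". *Acta Mathematica* 131:207–248.

Konda, V. R. and J. N. Tsitsiklis. 2004. "Convergence Rate of Linear Two-Time-Scale Stochastic Approximation". *Annals of Applied Probability* 14(2):796–819.

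Kushner, H. J. and G. G. Yin. 1997. *Stochastic Approximation Algorithms and Applications*. Springer.

Mokkadem, A. and M. Pelletier. 2006. "Convergence Rate and Averaging of Nonlinear Two-Time-Scale Stochastic Approximation Algorithms". *Annals of Applied Probability* 16(3):1671–1702.

Mokkadem, A., M. Pelletier, and Y. Slaoui. 2009. "Revisiting Révész's Stochastic Approximation Method for the Estimation of a Regression Function". *ALEA* 6:63–114.

Révész, P. 1977. "How to Apply the Method of Stochastic Approximation in the Non-Parametric Estimation of a Regression Function". *Mathematische Operationsforschung und Statistik, Series Statistics* 8(1):119–126.
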